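# The Value of Verification in Stackelberg Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for the least squares Stackelberg prediction game require verified training data, which reveals the true features and goals of data providers, together with their manipulation costs. In practice, a learner mostly sees manipulated reports. We determine how much this matters when features, targets and costs are all private. If the learner meets $m$ providers with $n$ features and may verify $k$ of them, the minimax excess risk is $\min\{m,\ k+n+m/n\}^{-1/2}$, up to logarithmic factors. A polynomial time algorithm attains this rate for every bounded distribution. Verification is therefore never necessary, but in the worst dimension it takes about $k^2$ reports to replace $k$ verified examples. This gap vanishes in high dimension, and a single decoy feature removes it in every dimension. We also determine the minimax regret of learning without verification whenever $n\ge\sqrt m$.

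## 1 Introduction

Predictive models are often applied to people who have a stake in the prediction. An insurance customer, for example, may adjust an application in order to obtain a particular quote. Brückner and Scheffer [5] modelled such interactions as Stackelberg prediction games (SPGs), in which a learner commits to a predictor and data providers best respond. Bishop et al. [3] identified a least squares class of SPGs which can be solved globally despite being nonconvex.

Their algorithm needs a training set containing each provider's unmodified features and desired label. It also needs the cost of manipulation, which is assumed to be the same for everyone. These are the facts that providers have most reason to conceal. Bishop et al. name the need for verified data as a drawback, and ask what can be learned online without it.

We answer this question in a more general model, in which each provider also has a private cost. The learner deploys predictors, observes $m$ manipulated reports, and may verify $k$ of them. Our main result is that the minimax excess risk in dimension $n$ is

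$$\mathcal E(m,n,k)=\tilde\Theta\left(\frac1{\sqrt{\min\{m,\ k+n+m/n\}}}\right).$$

Full verification gives the rate $m^{-1/2}$. With no verification, the rate first rises and then falls with the dimension:

| Dimension | $n\le\sqrt m$ | $\sqrt m\le n\le m$ | $n\ge m$ |
|---|---|---|---|
| Excess risk | $\sqrt{n/m}$ | $1/\sqrt n$ | $1/\sqrt m$ |

We make four contributions. First, we attain this rate in polynomial time with nonadaptive deployments (Theorem 1). Second, we show that reports alone give the fully verified rate if costs are public, or if the learner has one decoy feature (Corollary 1). Third, we prove a matching lower bound, even for learners which deploy and verify adaptively (Theorem 2). In particular, verifying fewer than $\sqrt m$ providers never improves the rate. Lastly, we show that for $n\ge\sqrt m$ the minimax regret without verification is $\tilde\Theta(m^{2/3}+m/\sqrt n)$, compared with $\tilde\Theta(\sqrt m)$ under full verification (Theorem 3).

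## 2 Related Work

Work on least squares SPGs has concentrated on optimisation. Wang et al. replaced the bisection search of [3] by a single conic program [21], and then by least squares on a sphere [22]. Wei et al. [23] gave a further low-complexity solver, and Li and Liu [12] analysed the estimation error of the spherical method. All of these works start from verified data and a known common cost. To our knowledge, no global guarantee for this game was known without verified data.

Learning from manipulated features has been studied in other models. Dong et al. [8] and Shavit et al. [17] use derivative-free optimisation under conditions which make the learner's loss convex. Chen et al. [7] give regret bounds for linear classification, and Ahmadi et al. [1] handle an unknown common cost on separable data. Closest in spirit, Shao et al. [16] compare feedback models for classification when each agent has a private manipulation set. Björkegren et al. [4] estimate heterogeneous quadratic costs experimentally, within a structural model. In contrast, we obtain matching bounds for a nonconvex regression problem with arbitrary dependence between costs, targets, features and labels. Audits can also deter manipulation [9], whereas we study only the information they provide.

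Our proofs use several established ideas. Integration by parts against a random direction is due to Stein [18] and, in bandit optimisation, to Flaxman et al. [10]. Lower bounds by moment matching appear in [6, 11], and our accounting for adaptive queries follows [2, 15]. The new ingredients are the identity in Lemma 5, the multiscale estimator in Lemma 7, and the population in Lemma 8, which hides its costs from every linear predictor at once.

## 3 Model

Fix $\Gamma>1$ and let $n\ge3$. A provider has a *type* $(x,y,z,\gamma)$, consisting of features $x\in\mathbb R^n$, a true label $y$, a target label $z$ and a cost $\gamma$. We assume that

$$\|x\|\le1,\qquad |y|,|z|\le1,\qquad 1/\Gamma\le\gamma\le\Gamma .$$

Types are drawn independently from an unknown distribution $\mathcal D$, which is otherwise arbitrary. Given a predictor $w\in\mathbb R^n$, the provider minimises $(w^T\hat x-z)^2+\gamma\|\hat x-x\|^2$, and so submits

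$$\hat x=x+\frac{z-w^Tx}{\gamma+\|w\|^2}\,w. \tag{1}$$

The learner's risk is $L(w)=\mathbb E(w^T\hat x-y)^2$. The game of [3] is the case in which $\gamma$ is a known constant.

In each of $m$ rounds, the learner deploys a predictor and sees the *report* $(\hat x,y)$ of a new provider. It may then *verify* the provider, which reveals the whole type. At most $k\le m$ providers may be verified. Finally, the learner outputs a predictor $\hat w$. We define

$$\mathcal E(m,n,k)=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \Big(\mathbb E L(\hat w)-\inf_{w\in\mathbb R^n}L(w)\Big).$$

Throughout, $c$ and $C$ are positive constants which depend only on $\Gamma$. We set $\Lambda=\lceil C_0\log(mn)\rceil$, where $C_0$ is a constant chosen large relative to these. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $C\Lambda^C$. A quantity is *negligible* if it is $\tilde O(2^{-\Lambda})$. Matrix errors are measured in operator norm.

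## 4 Preliminaries

We first outline the argument. The risk is determined by four functions of $\|w\|$. Two are easy to estimate. The other two involve the sensitivity of a provider's prediction to their true features, which depends on the private cost. We express this sensitivity as an observable term plus the derivative of a small observable term. We then estimate the derivative in two ways, which give the terms $m/n$ and $n$ in the rate. Three standard tools are needed.

### 4.1 Numerical Differentiation

**Lemma 1** (see [14]). *Let $t_1,\dots,t_\Lambda$ be the Chebyshev nodes of an interval $I$ of length $\ell$. For $t\in I$ and $0\le j<\Lambda$, let $\lambda_i$ be the $j$th derivative at $t$ of the $i$th Lagrange basis polynomial. Then, for smooth $f$,*

$$\sum_i|\lambda_i|\le\Lambda\Big(\frac{2\Lambda^2}{\ell}\Big)^j,\qquad \Big|f^{(j)}(t)-\sum_i\lambda_if(t_i)\Big|\le\frac{\ell^{\Lambda-j}}{(\Lambda-j)!}\sup_I|f^{(\Lambda)}|.$$

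The first bound combines the Lebesgue constant with Markov's inequality for polynomials. The second follows from Rolle's theorem.

### 4.2 Second Moment Matrices

**Lemma 2.** *Let $\Sigma=\mathbb E vv^T$, where $v\in\mathbb R^n$ and $\|v\|\le1$, and let $\hat\Sigma$ be its empirical version from $M$ independent samples. With probability at least $1-ne^{-\Lambda}$, we have $\Sigma\preceq2\hat\Sigma+(16\Lambda/M)I$.*

Put $\lambda=16\Lambda/M$. The claim is trivial if $\lambda\ge1$. Otherwise, it is the matrix Chernoff bound [19] for the matrices $(\Sigma+\lambda I)^{-1/2}(vv^T+\lambda I)(\Sigma+\lambda I)^{-1/2}$, which have mean $I$ and norm at most $2/\lambda$.

### 4.3 Assouad's Lemma

**Lemma 3** (see [20]). *Let $\theta$ be uniform on $\{\pm\eta\}^{d}$, and let $\theta^j$ be $\theta$ with coordinate $j$ negated. Suppose that data has law $\mathbb P_\theta$, and that the average of $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})$ over $\theta$ and $j$ is at most $1/2$. Then every estimator gets at least a quarter of the signs of $\theta$ wrong in expectation.*

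For a unit vector $u$, we have $\|\theta\|-\theta^Tu=\frac12\|\theta\|\,\big\|u-\theta/\|\theta\|\big\|^2$. Under the conditions of Lemma 3, every unit vector computed from the data therefore satisfies

$$\mathbb E\big[\|\theta\|-\theta^Tu\big]\ge\|\theta\|/8. \tag{2}$$

We also use the Hellinger distance $d_H$. Its square is at most the $L^1$ distance, and $\mathrm{KL}\le Cd_H^2$ when the likelihood ratio lies in $[1/3,3]$.

## 5 Problem Reformulation

Write $w=u/\sqrt t$, where $\|u\|=1$ and $t>0$. We identify $w=0$ with $t=\infty$. For a given type, set

$$a=u^Tx,\qquad x_\perp=x-au,\qquad \zeta=\frac z\gamma,\qquad h=\frac1{t+1/\gamma},\qquad \alpha=\sqrt t\,h.$$

By (1), the prediction $p=w^T\hat x$ is

$$p=h\zeta+\alpha a. \tag{3}$$

Observing $\hat x$ is equivalent to observing $(x_\perp,p)$. Note that $h\le\Gamma/(1+t)$ and that $\alpha,|p|\le C$.

Let $X_1=x$ and $X_2=xx^T-\|x\|^2I/n$. Expanding the square gives

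$$L(t,u)=u^T\,\mathbb E[\alpha^2X_2]\,u+2u^T\,\mathbb E[\alpha(h\zeta-y)x]+\bar L(t), \tag{4}$$

where $\bar L(t)$ is the average of $L(t,u)$ over the unit sphere. Define

$$B_0(t)=\mathbb E[h\zeta x],\qquad B_1(t)=\mathbb E[\alpha yX_1],\qquad B_2(t)=\mathbb E[\alpha X_2].$$

**Lemma 4.** *There is a fixed list of $\tilde O(1)$ values of $t$ with the following property. Given estimates of $\bar L,B_0,B_1,B_2$ at these values, each with expected error at most $\varepsilon$, we can compute in polynomial time a predictor with expected excess risk $\tilde O(\varepsilon+m^{-1/2})$.*

*Proof.* Fix $t$, and let $I_t=[t,\ t+(1+t)/\Lambda^2]$. We have $h'=-h^2$ and $|h^{(j)}|=j!\,h^{j+1}$. Lemma 1 on $I_t$ gives $h^2=-\sum_i\lambda_ih(t_i)$, up to a negligible multiple of $(1+t)^{-2}$, where $\sum_i|\lambda_i|\le2\Lambda^5/(1+t)$. Up to negligible errors, the two expectations in (4) are therefore

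$$-\sum_i\frac{t\lambda_i}{\sqrt{t_i}}B_2(t_i)\qquad\text{and}\qquad-\sqrt t\sum_i\lambda_iB_0(t_i)-B_1(t).$$

Since $t_i\ge t$, all coefficients are $\tilde O(1)$. This estimates the quadratic $L(t,\cdot)$ uniformly on the sphere.

By (3), $p=z+O(m^{-1/2})$ for $t\le1/m$, and $p=O(m^{-1/2})$ for $t\ge m$. Restricting $t$ to $[1/m,m]$ thus costs $O(m^{-1/2})$. The function $s\mapsto L(e^s,u)$ is analytic and bounded by $C$ on the strip $|\mathrm{Im}\,s|\le\pi/2$. Cover $[-\log m,\log m]$ by intervals of length $1/2$. By Cauchy's estimates and Lemma 1 with $j=0$, interpolation on each interval has negligible error.

We obtain an estimate $\hat L$, quadratic in $u$, whose expected uniform error is $\tilde O(\varepsilon)$ plus a negligible term. As $L(e^s,u)$ is $C$-Lipschitz in $s$, it suffices to minimise $\hat L$ over a grid of spacing $1/m$ in $s$. At each grid point we minimise a quadratic on a sphere to accuracy $1/m$, which takes polynomial time [13, 22]. $\square$

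If $u$ is uniform on the sphere, then

$$(p-y)^2\qquad\text{and}\qquad\frac n{n-1}\,p\,x_\perp \tag{5}$$

are bounded unbiased estimators of $\bar L(t)$ and $B_0(t)$. The second claim holds because $\mathbb E_ux_\perp=(1-1/n)x$ and $\mathbb E_u[ax_\perp]=0$. It remains to estimate $B_1$ and $B_2$.

## 6 Learning from Reports

### 6.1 Recovering the Sensitivity

Fix a type with $r=\|x\|>0$. Types with $x=0$ contribute nothing to $B_1$ and $B_2$, nor to the means of their estimators below. The quantity $N=\|x_\perp\|^2=r^2-a^2$ is observable.

For $\nu\ge n$, let $\mathbb E_\nu$ denote expectation when $a$ has density proportional to $N^{(\nu-3)/2}$ on $[-r,r]$. A uniform direction $u$ corresponds to $\nu=n$. Integration by parts gives

$$\mathbb E_\nu[aN^jf(a)]=\frac{\mathbb E_\nu[N^{j+1}f'(a)]}{\nu-1+2j}\qquad(j\ge0). \tag{6}$$

If $a=0$, then $-\partial_t\log|p|=h$ whatever the nonzero target is. A logarithm therefore separates the cost from the target. This fails when $|p|$ is comparable to $|a|\approx n^{-1/2}$. In that case, however, the prediction is small, and we can afford to differentiate in $a$ instead. The next lemma joins the two cases.

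**Lemma 5.** *For $t>0$ and $\nu\ge n$, there are $\tilde O(1)$ tuples $(t_i,j_i,H_i,G_i)$, independent of the type and with $0\le j_i<\Lambda$, such that up to a negligible error*

$$\alpha(t)=\sum_i\mathbb E_\nu\Big[H_i\big(p(t_i)\big)+N^{j_i}\,\partial_aG_i\big(p(t_i)\big)\Big].$$

*On the range of $p$, we have $|H_i|,|G_i'|=\tilde O(1)$ and $|G_i|=\tilde O(n^{-1/2})$.*

*Proof.* We derive a recursion, iterate it, and then discretise.

*The recursion.* Let $\tau=\Lambda^5/\sqrt n$. For smooth $K:\mathbb R\to\mathbb R$, define

$$[i,j,K]=\mathbb E_\nu[h^iN^jK(p/\tau)],\qquad D_iK(s)=iK(s)+sK'(s).$$

By (3), $\partial_tp=-hp+ha/(2\sqrt t)$. Differentiating, and applying (6) to the term containing $a$, gives

$$\partial_t[i,j,K]=-[i+1,j,D_iK]+\epsilon_j[i+2,j+1,K''], \tag{7}$$

where $\epsilon_j=1/(2\tau^2(\nu-1+2j))\le\Lambda^{-10}$.

Take $H(s)=\frac12\log(1+s^2)$ and $K_0(s)=1/(1+s^2)$. Since $D_0H=1-K_0$, equation (7) gives

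$$h=-\partial_t[0,0,H]+[1,0,K_0]+[2,1,\epsilon_0H'']. \tag{8}$$

For $i\ge1$, the operator $S_iK(s)=\int_0^1v^{i-1}K(vs)\,dv$ satisfies $D_iS_iK=K$. Hence, for $i\ge2$,

$$[i,j,K]=-\partial_t[i-1,j,S_{i-1}K]+[i+1,j+1,\epsilon_j(S_{i-1}K)'']. \tag{9}$$

*Norm bounds.* Let $\beta=1-1/\Lambda$. For $M\le4\Lambda$, define

$$\|K\|_M=\max_{0\le l\le M}\ \sup_s\frac{(1+|s|)^{l+\beta}|K^{(l)}(s)|}{(10\Lambda)^l}.$$

Then

$$\|D_iK\|_{M-1}\le(i+14\Lambda)\|K\|_M,\qquad\|K''\|_{M-2}\le100\Lambda^2\|K\|_M,\qquad\|S_iK\|_M\le\Lambda\|K\|_M.$$

The first two bounds follow by differentiation. For the third, differentiate under the integral, and use $1+v|s|\ge v(1+|s|)$ and $\int_0^1v^{i-1-\beta}dv\le\Lambda$. As $H'$ and $K_0$ are the real and imaginary parts of $1/(s-\sqrt{-1})$, we also have $\|H''\|_{4\Lambda},\|K_0\|_{4\Lambda}\le2$.

Applying (7) $l$ times produces $2^l$ terms, whose first indices lie between $i+l$ and $i+2l$. So, for $1\le i\le2\Lambda$ and $l\le\Lambda$,

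$$\big|\partial_t^l[i,j,K]\big|\le\frac{\Gamma^i(C\Lambda)^l\,\|K\|_{2l}}{(1+t)^{l+1}}. \tag{10}$$

*Iteration.* Expand the last term of (8) by repeated use of (9), stopping each branch when $i=1$ or $j=\Lambda$. Every term has the form $\partial_t^l[i,j,K]$ with $l+i=j+1$, and is reached after $l+j-1<2j$ steps. There are thus at most $4^j$ final terms with second index $j$.

The function $K$ in each such term is obtained from $\pm H''$ using $j$ factors of size at most $\Lambda^{-10}$, fewer than $j$ second derivatives, and fewer than $2j$ operators $S_i$. The norms $\|K\|_{2\Lambda}$ of these terms therefore sum to at most $(C\Lambda^{-6})^j$. By (10), the terms with $j=\Lambda$ sum to a negligible multiple of $1/(1+t)$. Collecting the others, we have, up to a negligible error,

$$\alpha=-\sqrt t\,\partial_t[0,0,H]+\sqrt t\sum_{j=0}^{\Lambda-1}\partial_t^j[1,j,K_j],\qquad\|K_j\|_{2\Lambda}\le2(C\Lambda^{-6})^j. \tag{11}$$

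*Discretisation.* Replace each derivative in (11) using Lemma 1 on $I_t$. By (10), the error in $\partial_t^j[1,j,K_j]$ is at most $(C/\Lambda)^\Lambda\Lambda^{2j}\|K_j\|_{2\Lambda}/(1+t)$. By (8) and (10), the $\Lambda$th derivative of $[0,0,H]$ is at most $(C\Lambda/(1+t))^\Lambda$ in absolute value. The error in $\partial_t[0,0,H]$ is thus at most $\Lambda^2(C/\Lambda)^\Lambda/(1+t)$. All these errors remain negligible after multiplication by $\sqrt t$.

The first term of (11) yields the functions $H_i(p)=-\sqrt t\,\lambda_iH(p/\tau)$. They are $\tilde O(1)$, since $\sqrt t\,|\lambda_i|\le\Lambda^5$ and $H(p/\tau)\le C\Lambda$. The $j$th summand yields, at node $t_i$, the function

$$G(p)=\lambda_i\sqrt{t/t_i}\int_0^pK_j(s/\tau)\,ds,$$

for which $\partial_aG(p(t_i))=\lambda_i\sqrt t\,h(t_i)K_j(p(t_i)/\tau)$, as required. Here $|\lambda_i|\le\Lambda(2\Lambda^4)^j$, so $|G'(p)|\le2\Lambda(1+|p|/\tau)^{-\beta}$. Integrating gives $|G|\le2\Lambda^2\tau(1+C/\tau)^{1/\Lambda}=\tilde O(n^{-1/2})$. $\square$

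These functions can be evaluated to inverse polynomial accuracy in polynomial time. The expansion has $O(4^\Lambda)=\mathrm{poly}(m,n)$ terms. Since $(S_iK)''=S_{i+2}K''$, each is a single integral of $H^{(2j)}(vs)$ against an explicit polynomial in $v$ and $\log v$.

### 6.2 Low Dimension

From now on, $u$ is uniform on the sphere. Define the observable quantities $W_1=x_\perp$, $V_1=u$ and

$$W_2=\frac{(n-1)^2}{n(n-2)}\Big(x_\perp x_\perp^T-\frac{N(I-uu^T)}{n-1}\Big),\qquad V_2=\frac{n-1}{2n}\big(ux_\perp^T+x_\perp u^T\big).$$

Their conditional means given $a$ are invariant under orthogonal maps which fix $x$, and both matrices are traceless. These means are therefore multiples of $X_1$ or $X_2$. Contracting with $x$ identifies the multiples. For $q\in\{1,2\}$,

$$\mathbb E_u[W_q\mid a]=\frac{N^q}{r^{2q}}X_q,\qquad\mathbb E_u[V_q\mid a]=\frac{aN^{q-1}}{r^{2q}}X_q.$$

Let $\kappa_q=\mathbb E_n(N/r^2)^q$, so that $\kappa_1=1-1/n$ and $\kappa_2=(n^2-1)/(n^2+2n)$. Both exceed $1/2$. Using (6), we obtain

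$$\mathbb E_u[W_qf(a)]=\kappa_qX_q\,\mathbb E_{n+2q}[f],\qquad\mathbb E_u[V_qN^jf(a)]=\frac{\kappa_qX_q\,\mathbb E_{n+2q}[N^jf']}{n+2q+2j-3}. \tag{12}$$

**Lemma 6.** *From $M\le m$ reports, $B_1(t)$ and $B_2(t)$ can be estimated with expected error $\tilde O(\sqrt{n/M})$.*

*Proof.* Apply Lemma 5 with $\nu=n+2q$, and give each tuple an equal batch of rounds. Here and below, if there are fewer rounds than batches, the claimed bound is trivial. In batch $i$, deploy $u/\sqrt{t_i}$ with a fresh $u$ in each round, and average

$$\kappa_q^{-1}\Big(W_qH_i(p)+(n+2q+2j_i-3)V_qN^{j_i}G_i(p)\Big),$$

multiplied by $y$ if $q=1$. By (12), the sum of the batch averages has negligible bias for $B_q(t)$. Each observation has Euclidean or Frobenius norm $\tilde O(\sqrt n)$, because $|G_i|=\tilde O(n^{-1/2})$. Bounding the variance completes the proof. $\square$

### 6.3 High Dimension

The factor $\sqrt n$ arises because $V_q$ spreads noise over every direction. We now use $x_\perp$ to supply the direction, and estimate only a scalar. This works for providers whose features are unusually concentrated on a known subspace. We choose subspaces so that all remaining features have small second moment in every direction.

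**Lemma 7.** *From $M\le m$ reports, $B_1(t)$ and $B_2(t)$ can be estimated with expected error $\tilde O(M^{-1/2}+n^{-1/2})$.*

*Proof.* Apply Lemma 5 with $\nu=n+4$. We treat each tuple separately and drop its index.

The laws defining $\mathbb E_n$ and $\mathbb E_{n+4}$ differ by at most $1-\kappa_2\le2/n$ in total variation. Moreover, $\mathbb E_u\|x-x_\perp\|\le n^{-1/2}$ and $\|X_2-xx^T\|\le1/n$. The averages of $H(p)yx_\perp$ and $H(p)x_\perp x_\perp^T$ therefore estimate the contributions of $H$ to the required accuracy. It remains to estimate $\mathbb E[\varphi yx]$ and $\mathbb E[\varphi xx^T]$, where

$$\varphi=\mathbb E_{n+4}[N^j\partial_aG(p)]=\tilde O(1)$$

is a function of the type.

*Choosing subspaces.* We construct nested orthogonal projections $P_l$ of rank $n_l$. We start from $P_0=I$, set $n_{l+1}=\lfloor n_l/2\rfloor$, and stop at the zero projection. For each of the at most $\Lambda$ levels with $n_l\ge1$, put $\rho_l=\sqrt{n_l/n}$ and

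$$\chi_l(x)=\min\Big\{1,\ \max\Big\{0,\ \frac{\|P_lx\|}{\rho_l}-2\Big\}\Big\},\qquad\Psi_l=\prod_{i\le l}(1-\chi_i),\qquad\Psi_{-1}=1.$$

Given $P_0,\dots,P_l$, take a fresh batch of $\tilde\Omega(M)$ reports at $w=0$. By (1), these reveal $x$. Form the empirical second moment matrix of $\Psi_l(x)P_lx$, and let $P_{l+1}$ project onto its leading $n_{l+1}$ eigenvectors within the range of $P_l$.

This matrix has trace at most $9\rho_l^2$, so its other eigenvalues are at most $9\rho_l^2/(n_{l+1}+1)\le18/n$. By Lemma 2, except with negligible probability, the second moment matrix of $\Psi_l(x)(P_l-P_{l+1})x$ has norm $\tilde O(1/n+1/M)$.

Let $\tilde x=\sum_l\Psi_{l-1}\chi_lP_lx$. Telescoping gives $x-\tilde x=\sum_l\Psi_l(P_l-P_{l+1})x$. Hence

$$\sup_{\|v\|=1}\mathbb E|v^T(x-\tilde x)|=\tilde O(n^{-1/2}+M^{-1/2}).$$

It therefore suffices to estimate $\mathbb E[\varphi y\tilde x]$ and $\mathbb E[\varphi\tilde xx^T]$.

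*The estimator.* In a further batch, deploy $u/\sqrt t$ at the tuple's value of $t$, and define

$$\xi_l=\frac{n+2j+1}{\kappa_2}\operatorname{tr}(P_lV_2)\,N^jG(p),\qquad F_l(x)=\frac{\Psi_{l-1}(x)\chi_l(x)\,P_lx}{\|P_lx\|^2-\rho_l^2\|x\|^2},$$

with $F_l=0$ where $\chi_l=0$. By (12), $\mathbb E_u\xi_l=\varphi\,(\|P_lx\|^2-\rho_l^2\|x\|^2)$. Thus $U^\circ=\sum_l\xi_lF_l(x)$ has mean $\varphi\tilde x$. We use its observable counterpart

$$U=\sum_l\xi_lF_l(x_\perp).$$

*Bounding the error.* Norms $L^s$ below are taken over $u$, with the type fixed. We use the standard bounds that $u^Tv$ and $\|P_lu\|$ have $L^{16}$ norms at most $C\|v\|/\sqrt n$ and $C\rho_l$ respectively.

Write $R_l(x)=\|P_lx\|+\rho_l$. Since $u^TP_lx_\perp=u^TP_lx-a\|P_lu\|^2$, the $L^4$ norm of $\xi_l$ is $\tilde O(R_l(x))$. Wherever $\chi_l\ne0$ in the unit ball, the denominator of $F_l$ is at least $\frac34\|P_lx\|^2$. So $\|F_l\|\le C/R_l$, and $U^\circ$ has $L^2$ norm $\tilde O(1)$.

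Let $\delta=|a|\sum_l\|P_lu\|/\rho_l$. It is at least $|a|$, and its $L^8$ norm is $\tilde O(n^{-1/2})$. Move a point $x'$ from $x$ to $x_\perp$ at constant velocity in unit time. Each $\chi_i(x')$ changes at rate at most $\delta$, and $P_lx'$ at rate at most $\rho_l\delta$. The denominator of $F_l$ changes at rate at most $2\rho_l\delta R_l(x')$. By the quotient rule, $F_l(x')$ changes at rate at most $C\Lambda\delta/R_l(x')$. Since $R_l(x)\le(1+\delta)R_l(x')$, we obtain

$$R_l(x)\,\|F_l(x_\perp)-F_l(x)\|\le C\Lambda\delta(1+\delta).$$

By Hölder's inequality, $U-U^\circ$ has $L^2$ norm $\tilde O(n^{-1/2})$. Consequently, $yU$ and $Ux_\perp^T$ estimate $\mathbb E[\varphi y\tilde x]$ and $\mathbb E[\varphi\tilde xx^T]$ with bias $\tilde O(n^{-1/2})$. Their Euclidean and Frobenius norms have second moments $\tilde O(1)$. Averaging over the batch completes the proof. $\square$

### 6.4 The Algorithm

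Algorithm 1 uses whichever source of information is strongest.

> **Algorithm 1** Learning with a verification budget
>
> **Input:** rounds $m$, dimension $n$, budget $k$
>
> 1. List the values of $t$ required by Lemma 4.
> 2. If $k\ge\max\{n,m/n\}$, verify $k$ providers, and estimate $\bar L,B_0,B_1,B_2$ by averaging over their types.
> 3. Otherwise, divide the rounds equally among the required estimates. Estimate $\bar L$ and $B_0$ by (5). Estimate $B_1$ and $B_2$ by Lemma 6 if $n\le\sqrt m$, and by Lemma 7 if $n>\sqrt m$.
> 4. **Return** the predictor given by Lemma 4.

**Theorem 1.** *Algorithm 1 runs in polynomial time, and its deployments do not depend on the data. For every $\mathcal D$, its expected excess risk is $\tilde O\big(\min\{m,\ k+n+m/n\}^{-1/2}\big)$.*

*Proof.* Step 2 averages quantities of bounded Euclidean or Frobenius norm, and so has expected error $O(k^{-1/2})$. In Step 3, each estimate receives $\tilde\Omega(m)$ rounds. In every case, Lemma 4 applies with $\varepsilon=\tilde O(m^{-1/2}+\max\{k,n,m/n\}^{-1/2})$. Each deployment is either zero or a uniform direction at a fixed scale. $\square$

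**Corollary 1.** *Expected excess risk $\tilde O(m^{-1/2})$ is attainable in polynomial time without verification, in every dimension, if either*

*(i) each report includes the provider's cost $\gamma$, or*

*(ii) the learner knows a unit vector $e$ such that $e^Tx=0$ almost surely.*

*Proof.* In case (i), deploying $w=0$ reveals $(x,y,\gamma)$. So $B_1$ and $B_2$ can be estimated directly, and (5) and Lemma 4 apply.

In case (ii), replace the coordinate along $e$ by $m$ virtual coordinates, all truly zero. Implement a virtual predictor $(w',w'')$ by deploying $w'+\|w''\|e$. By (1), the predictions agree. Moreover, the virtual report $(x'+\lambda w',\lambda w'')$ can be computed from the real report $(x'+\lambda w',\lambda\|w''\|)$. Now apply Theorem 1 in dimension $n-1+m$. $\square$

Condition (ii) holds if there is a decoy feature whose true value is always zero. It also holds if two categorical features have complete one-hot encodings, since the two blocks then have equal sums.

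## 7 A Matching Lower Bound

### 7.1 A Population Which Hides Its Costs

We construct a population in which the spread of the targets masks the effect of the costs. Let $\Delta=\min\{1/8,\ 1-1/\Gamma\}$. Apply Lemma 1 to the first derivative at $0$ on $[-\Delta,\Delta]$, obtaining nodes $d_i$ and weights $\lambda_i$. Set $\pi_i=|\lambda_i|/\sum_l|\lambda_l|$ and $s_i=\operatorname{sign}\lambda_i$. Then

$$\sum_i\pi_is_id_i^{\,j}=0\quad(j=0,2,3,\dots,\Lambda-1),\qquad\sum_i\pi_is_id_i\ge\frac\Delta{\Lambda^3}. \tag{13}$$

For $n'\le n$, let $\sigma=\Lambda^{-5}/\sqrt{n'}$. Define a distribution $Q$ by drawing $i\sim\pi$ and setting

$$\gamma=\frac1{1-d_i},\qquad\zeta\sim\mathcal N\big(0,\sigma^2(1-2d_i)\big),\qquad z=\gamma\zeta,\qquad y=1.$$

Independently, the first $n'$ coordinates of $x$ are independent $\mathcal N(0,\sigma^2)$ variables, and the rest are zero.

**Lemma 8.** *Let $n'=n$. For every $w\neq0$, the conditional densities $f_i$ of $p$ given $i$ satisfy $\|\sum_i\pi_is_if_i\|_{L^1}\le C2^{-\Lambda}$.*

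*Proof.* Given $i$, the prediction is a centred Gaussian with variance

$$\sigma^2\frac{1+t-2d_i}{(1+t-d_i)^2}=\frac{\sigma^2}{1+t}\,v\Big(\frac{d_i}{1+t}\Big),\qquad v(b)=1-\frac{b^2}{(1-b)^2}.$$

For complex $|b|\le1/4$, we have $|v(b)-1|\le1/9$. The Gaussian density with variance $v(b)$ is therefore a bounded analytic function of $b$ with values in $L^1$. Its $j$th Taylor coefficient has norm at most $C4^j$, and its linear coefficient vanishes because $v'(0)=0$. By (13), all other terms of degree below $\Lambda$ cancel in the sum. Since $|d_i|\le1/8$, the remainder is at most $C2^{-\Lambda}$. $\square$

### 7.2 The Bound

**Theorem 2.** $\mathcal E(m,n,k)=\tilde\Omega\big(\min\{m,\ k+n+m/n\}^{-1/2}\big)$.

*Proof.* We correlate costs with an unknown direction in feature space.

*The instances.* Let $n'=\min\{n,m\}$. For $\theta\in\mathbb R^{n'}\subseteq\mathbb R^n$ with $\|\theta\|\le1/\Lambda$, define the signed measure $Q_\theta=(1+s_i\theta^Tx/\sigma)\,Q$.

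To obtain a valid distribution $\tilde Q_\theta$, clip $\theta^Tx/\sigma$ to $[-\frac12,\frac12]$, and replace $Q$ by $Q$ conditioned on $\|x\|,|z|\le1$. The total mass is one, by the symmetry $x\mapsto-x$. By Gaussian tail bounds, the densities of $Q_\theta$ and $\tilde Q_\theta$ differ by at most $Ce^{-c\Lambda^2}\le2^{-\Lambda}$ in $L^2(Q)$.

Let $\mathcal D_\theta$ be the equal mixture of $\tilde Q_\theta$ and the *anchor* type $(0,\frac12,1,1)$. The anchor can be recognised from its label, and carries no information about $\theta$. We draw $\theta$ uniformly from $\{\pm\eta\}^{n'}$, with $\eta$ chosen below.

*The risk.* Let $\delta(t)=|\frac1{1+t}-\frac12|$ and $g(t)=\sum_i\pi_is_i\sqrt t/(1+t-d_i)$. Since odd Gaussian moments vanish,

$$L(t,u)=\tfrac12+\tfrac12\delta(t)^2+\tfrac12\mathbb E_Q[p^2]-\sigma g(t)\,\theta^Tu+O(2^{-\Lambda}). \tag{14}$$

Here $\mathbb E_Q[p^2]\le C\sigma^2$, and this term does not depend on $u$ if $n'=n$. The function $g$ is bounded. Expanding it in powers of $d_i$ and using (13) gives $g(t)\ge c\Lambda^{-3}$ on $[1/3,3]$.

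For $t\in[1/3,3]$, comparison with $(t,\theta/\|\theta\|)$ shows that

$$L(t,u)-\inf L\ \ge\ c\Lambda^{-3}\sigma\big(\|\theta\|-\theta^Tu\big)-C\sigma^2\,\mathbf 1[n'<n]-C2^{-\Lambda}. \tag{15}$$

For other $t$, we have $\delta(t)\ge1/4$. Comparison with $t=1$ then gives excess risk at least $1/64$, so (15) still holds.

*The case $n>m$.* Take $\eta=\Lambda^{-1}m^{-1/2}$, and reveal every type to the learner. Each round contributes at most $C\eta^2$ to $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})$, so Lemma 3 applies. By (2) and (15), the expected excess risk is at least $c\Lambda^{-4}\sigma-C\sigma^2-C2^{-\Lambda}=\tilde\Omega(m^{-1/2})$.

*The case $n\le m$.* Take $\eta=\Lambda^{-6}(k+n+m/n)^{-1/2}$, so that $\|\theta\|\le\Lambda^{-6}$. We bound the information in reports and in verifications separately.

Fix a deployment $(t,u)$, and let $\theta_\parallel=(\theta^Tu)u$. Then $Q_\theta-Q_{\theta_\parallel}=(s_i\theta^Tx_\perp/\sigma)\,Q$. Under $Q$, the vector $x_\perp$ is independent of $(i,p)$. By Lemma 8, the laws of the report under $\tilde Q_\theta$ and $\tilde Q_{\theta_\parallel}$ thus differ by at most $C2^{-\Lambda}$ in $L^1$. The same holds for $\theta^j$. Furthermore,

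$$d_H^2\big(\tilde Q_{\theta_\parallel},\tilde Q_{\theta^j_\parallel}\big)\le C\|\theta_\parallel-\theta^j_\parallel\|^2\le C\eta^2u_j^2.$$

All likelihood ratios between the distributions $\tilde Q_\theta$ lie in $[1/3,3]$. By data processing and the triangle inequality for $d_H$, a report contributes at most $C(\eta^2u_j^2+2^{-\Lambda})$ to the divergence. This also holds for $w=0$, because $\sum_i\pi_is_i=0$ makes the marginal of $x$ under $Q_\theta$ independent of $\theta$.

Now condition on a report. Under $\theta$ and $\theta^j$, the conditional laws of the type are normalised tilts of a common law. The tilts lie in $[\frac12,\frac32]$ and differ by at most $2\eta|x_j|/\sigma$. Their divergence is thus at most $C\eta^2\sigma^{-2}$ times the mean of $x_j^2$ under the common law. As $\|x\|\le1$, the sum over $j$ is at most $C\eta^2\sigma^{-2}=C\eta^2n\Lambda^{10}$, whichever report the learner chose to verify.

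By the chain rule and $\sum_ju_j^2=1$, the law of the whole transcript satisfies

$$\frac1n\sum_j\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})\le C\eta^2\Big(\frac mn+k\Lambda^{10}\Big)+Cm2^{-\Lambda}\le\frac12.$$

By (2) and (15), the expected excess risk is at least

$$c\Lambda^{-3}\sigma\eta\sqrt n-C2^{-\Lambda}\ \ge\ c\Lambda^{-14}(k+n+m/n)^{-1/2}.$$

Since $k+n+m/n\le3m$ in this case, the theorem follows. $\square$

## 8 Online Learning

We now charge the learner for its experiments. If it deploys $w_1,\dots,w_m$, its regret is $\mathbb E\sum_{i\le m}(L(w_i)-\inf L)$.

**Theorem 3.** *With full verification, the minimax regret is $\tilde\Theta(\sqrt m)$. Without verification, regret $\tilde O(m^{2/3}+m/\sqrt n)$ is attainable in polynomial time, and this is optimal up to logarithmic factors whenever $n\ge\sqrt m$.*

*Proof.* With full verification, recompute the predictor by Steps 2 and 4 of Algorithm 1 whenever the sample size doubles. Without verification, run Algorithm 1 for $\lceil m^{2/3}\rceil$ rounds and then deploy its output. The analysis of Theorem 1 gives both upper bounds.

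A learner can output a uniformly chosen past deployment, so its worst-case regret is at least $m\,\mathcal E(m,n,k)$. Theorem 2 thus gives the lower bound for $k=m$, and for $k=0$ when $\sqrt m\le n\le m^{2/3}$.

For $n>m^{2/3}$, we modify the construction of Section 7. Take $n'=\lceil m^{2/3}\rceil$ and $\eta=\Lambda^{-1}/\sqrt{n'}$. Use two equally likely costs, with $d_\pm=\pm\Delta$ and $s_\pm=\pm1$, and let $\zeta\sim\mathcal N(0,\Lambda^{-2}(2-d_\pm)^2)$. At $t=1$, the law of $h\zeta$ is then the same for both costs.

The quantity $\mathbb E_Q(h\zeta)^2$ is $\Lambda^{-2}$ times a fixed smooth function of $1/(1+t)\in[0,1]$. Its sum with the anchor's loss is therefore strongly convex in this variable. Shift the anchor's label by $O(\Lambda^{-2})$, so that the sum is minimised at $t=1$. We now have $g(1)\ge c$ and $|g(t)-g(1)|\le C\delta(t)$. Repeating (14) and comparing with $(1,\theta/\|\theta\|)$ gives

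$$L(t,u)-\inf L\ \ge\ c\,\delta(t)^2+c\sigma\big(\|\theta\|-\theta^Tu\big)-C\sigma^2. \tag{16}$$

Reveal $x$ along with each report. We may ignore the conditioning in $\tilde Q_\theta$ at a cost of $C2^{-\Lambda}$ in squared Hellinger distance. The law of $x$ is then independent of $\theta$. Given $x$, the prediction is a mixture of two Gaussians $f_\pm$ with weights in $[\frac14,\frac34]$, and

$$d_H^2(f_+,f_-)\le C\big(\delta(t)^2+\Lambda^2a^2\big).$$

This follows by comparing means and variances if $\delta(t)\le1/4$, and is trivial otherwise. Negating $\theta_j$ changes the weights by at most $\eta|x_j|/\sigma$. The two mixtures are therefore at squared Hellinger distance at most $C\eta^2\sigma^{-2}x_j^2\,d_H^2(f_+,f_-)$. Averaging over $x$, a round contributes at most $C\eta^2(\delta(t)^2+\Lambda^2\sigma^2)+C2^{-\Lambda}$ to the divergence.

If the regret exceeds $m^{2/3}$ for some $\theta$, we are done. Otherwise, (16) gives $\mathbb E\sum_i\delta(t_i)^2\le Cm^{2/3}$ for every $\theta$, so every divergence in Lemma 3 is at most $C/\Lambda^2$. Applying (2) and (16) in each round gives regret at least $m(c\sigma/\Lambda-C\sigma^2)=\tilde\Omega(m^{2/3})$. $\square$

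## 9 Conclusions and Future Work

We have determined the value of verification in the least squares SPG with private costs. Up to logarithmic factors, $m$ manipulated reports are worth $\min\{m,\ n+m/n\}$ verified examples, and this value can be extracted in polynomial time. The whole gap is caused by private costs, since private features and targets alone do not change the rate.

Two questions remain open. For $n<\sqrt m$, Theorems 1 and 2 only place the regret between $\tilde\Omega(\sqrt{nm})$ and $\tilde O(\min\{n^{1/3}m^{2/3},\ m/\sqrt n\})$. In addition, our logarithmic factors are large, and a practical estimator with the same guarantees would be valuable.

## 10 Broader Impact

Verification is expensive and intrusive, and our results identify when it can be avoided. However, the alternative exposes some individuals to randomised predictions and infers information about their private costs. Our guarantees also assume exact best responses, including along decoy features. Both points should be examined before any deployment.
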